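# INVERSE STRONGLY ACCRETIVE OPERATORS ON $L_p$ AND THE CRITICAL EXPONENT SIX, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\ge6$, every nonconstant inverse strongly accretive operator defined on the whole of an infinite-dimensional real $L_p$ space is shown to be uniformly accretive on bounded sets. For such operators the forward-backward algorithm, under the usual parameter restrictions, converges in norm whenever the inclusion has a solution. Both statements fail in $L_p[0,1]$ for every $2<p<6$. In $\ell_p$ the first fails for $2<p<6$, while the second holds for all $2<p<\infty$.

2010 *Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46E30.

*Key words and phrases.* Accretive operator, forward-backward splitting, strict pseudocontraction, strong convergence, extreme amenability.

## 1. Introduction

Let $E$ be a real Banach space, let $A:E\to E$ be accretive and let $B:E\to2^E$ be m-accretive. We consider the problem

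$$\text{find } z\in E \text{ such that } 0\in(A+B)z. \tag{1.1}$$

The forward-backward algorithm goes back to Lions and Mercier [13] and Passty [18]. With relaxation and errors it reads

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}(x_n-r_nAx_n+e_n),\qquad J_r=(I+rB)^{-1}. \tag{1.2}$$

In a 2-uniformly smooth space, such as $L_p$ with $p\ge2$, one usually assumes [1, 3, 15] that $A$ is $\alpha$-inverse strongly accretive for some $\alpha>0$:

$$\langle Ax-Ay,\mathfrak J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in E, \tag{1.3}$$

where $\mathfrak J$ is the normalized duality map. In $L_p$, the usual restrictions on the parameters are

$$\begin{gathered}\{\alpha_n\}\subset(0,1)\ \text{ or }\ \alpha_n\equiv0,\qquad \limsup_{n\to\infty}\alpha_n<1,\\ 0<\inf_n r_n\le\sup_n r_n<\frac{2\alpha}{p-1},\qquad\sum_{n=0}^\infty\|e_n\|<\infty.\end{gathered} \tag{1.4}$$

Bin Dehaish, Qin, Latif and Bakodah [3] proved that (1.2) converges weakly, and that adding a viscosity term yields norm convergence to a selected zero. They remarked that both theorems apply to $L_p$. Other strongly convergent modifications appear in [4, 15, 19]. Norm convergence of unmodified schemes has been obtained under extra hypotheses, such as uniform accretivity or a convergence condition; see [11, 14, 17]. In Hilbert space, solutions need not be unique and convergence may be only weak [6, 8, 10].

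This paper asks whether the same two phenomena occur in $L_p$. Can (1.2) fail to converge in norm, and can the viscosity method have more than one zero to select from? We assume that $A$ is defined on the whole space and is not constant. (A constant $A$ can be absorbed into $B$, and then nothing is split.) The answer changes at $p=6$. For $E=L_p[0,1]$ with $2<p<\infty$, we prove that the following are equivalent:

1. $p\ge6$;
2. every nonconstant inverse strongly accretive $A:E\to E$ is injective;
3. every such $A$ is uniformly accretive on bounded sets;
4. for every such $A$ and every m-accretive $B$ for which (1.1) is solvable, every sequence satisfying (1.2) and (1.4) converges in norm.

Thus for $p\ge6$ neither a modification nor an extra hypothesis is needed. For $p>6$ and exact iterations we also obtain a polynomial rate for the iterates. In $\ell_p$, the threshold for (2) and (3) is again 6, but (4) holds for all $p>2$.

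The number 6 comes from comparing two orders of vanishing. Near a segment of zeros, (1.3) forces an operator to vanish to order at least $p-1$ in directions disjoint from the segment. After symmetrization, accretivity allows order at most $1+M_p^{-2}$, where $M_p$ is the constant used by Martín, Merí and Popov [16] to estimate the numerical index of real $L_p$. These orders agree exactly when $p=6$.

The closest rigidity results known to us have different hypotheses. Kovalev [12] obtained a constant-or-injective alternative under the angle condition $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|\|x-y\|$ in Hilbert spaces of dimension at least two. Davis and Enflo [5] studied the nonexpansive retracts of $\ell_p$. Wu [22] showed that a nonexpansive map of $L_p[0,1]$, $p\neq2$, with locally compact displacement is a translation. We assume no angle condition and no compactness.

Section 2 collects the tools. Section 3 proves the convergence theorems and constructs the counterexamples. Section 4 treats strictly pseudocontractive mappings.

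## 2. Preliminaries

From now on, $2<p<\infty$ and $E$ is an infinite-dimensional real space $L_p(\mu)$ with $\mu$ $\sigma$-finite. We write $L_p$ for $L_p[0,1]$. Put $\mathfrak J_px=|x|^{p-2}x=\|x\|^{p-2}\mathfrak Jx$. Then (1.3) is equivalent to

$$\langle Ax-Ay,\mathfrak J_p(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\|x-y\|^{p-2}, \tag{2.1}$$

and it implies that $A$ is $\alpha^{-1}$-Lipschitz. The number $\langle y,\mathfrak Jx\rangle$ is a directional derivative of $\frac12\|\cdot\|^2$, so linear isometries preserve it. Vectors $x,y$ are *disjoint* if $|x|\wedge|y|=0$. In that case $\mathfrak J_p(x+y)=\mathfrak J_px+\mathfrak J_py$ and $\langle y,\mathfrak J_px\rangle=0$.

For $0<\ell\le\rho$, set

$$\omega_A(\rho,\ell)=\inf\{\langle Ax-Ay,\mathfrak J(x-y)\rangle:\ \|x\|,\|y\|\le\rho,\ \|x-y\|\ge2\ell\}.$$

We call $A$ *uniformly accretive on bounded sets* if all these numbers are positive. Such an operator is injective. Finally, put

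$$M_p=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p},\qquad\theta=M_p^2\in(0,1).$$

We use four known results.

**Lemma 2.1** ([23])**.** *In any $L_p$ space, $\|x+y\|^2\le\|x\|^2+2\langle y,\mathfrak Jx\rangle+(p-1)\|y\|^2$.*

**Lemma 2.2** ([3, Theorem 3.1 and Corollary 3.2])**.** *Let $A:E\to E$ satisfy (1.3), let $B$ be m-accretive and suppose that (1.1) is solvable. Under (1.4), the sequence (1.2) converges weakly to a solution.*

**Lemma 2.3** ([9, 21])**.** *An ultrapower of $E$ is lattice isometric to a space $L_p(\nu)$. A closed subspace of $L_p(\nu)$ that is linearly isometric to an $L_p$ space is the range of a contractive linear projection.*

**Lemma 2.4** ([7])**.** *The group of surjective linear isometries of $L_p$, with the strong operator topology, is extremely amenable: each of its continuous actions on a nonempty compact Hausdorff space has a fixed point.*

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $\hat E\supset E$ be the corresponding ultrapower. Let $E^\perp$ be the subspace of those elements of $\hat E$ that are disjoint from every element of $E$. Since $\hat E$ is smooth, $\langle[y_n],\mathfrak J[x_n]\rangle=\lim_{\mathcal U}\langle y_n,\mathfrak Jx_n\rangle$. So if $A$ satisfies (1.3), its extension $\hat A[x_n]=[Ax_n]$ does too.

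Let $\pi$ be a contractive linear projection of $\hat E$ onto a subspace $X$. Smoothness gives $\pi^*\mathfrak J\xi=\mathfrak J\xi$ for $\xi\in X$. Hence, for any $c\in E$, the operator

$$G\xi=\pi\big(\hat A(c+\xi)-Ac\big),\quad\xi\in X, \tag{2.2}$$

is $\alpha$-inverse strongly accretive on $X$, and $\langle G\xi,\mathfrak J\eta\rangle=\langle\hat A(c+\xi)-Ac,\mathfrak J\eta\rangle$ for all $\xi,\eta\in X$.

**Lemma 2.5.** *In any $L_p$ space,*

$$\langle\eta,\mathfrak J_ph\rangle\langle h,\mathfrak J_p\eta\rangle\ge-\theta\|h\|^p\|\eta\|^p.$$

*Equality holds for some linearly independent unit vectors $h,\eta\in L_p$. Moreover, $(p-2)\theta-1$ has the same sign as $p-6$.*

*Proof.* For real $a,b$, the definition of $M_p$ gives

$$|ab|\,\big||a|^{p-2}-|b|^{p-2}\big|\le M_p(|a|^p+|b|^p).$$

Integrating, we see that for unit vectors $h,\eta$ the two factors in the statement differ by at most $2M_p$. Their product is therefore at least $-M_p^2$. The general case follows by homogeneity. For equality, take disjoint unit vectors $f_1,f_2$ and a maximizing $t$, and normalize $f_1+tf_2$ and $tf_1-f_2$.

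For fixed $t\in(0,1)$, the quotient defining $M_p$ increases with $p$. Thus $(p-2)M_p^2$ is strictly increasing. For $p=6$ the quotient equals $v/(1+v^2)$ with $v=t^{-1}-t$, so $M_6=1/2$. □

**Lemma 2.6.** *$E^\perp$ contains a subspace linearly isometric to $L_p$.*

*Proof.* Take a sequence of pairwise disjoint unit vectors in $E$ and split it into blocks, the $n$th of length $2^n$. Let $\mathbb E_n$ be the conditional expectation on $L_p$ given by the dyadic intervals of length $2^{-n}$. Let $V_n$ be a linear isometry of its range onto the span of the $n$th block. Then $h\mapsto[V_n\mathbb E_nh]$ is a linear isometry. Its range lies in $E^\perp$ because the supports $S_n$ of the blocks are disjoint, so that $\|x1_{S_n}\|\to0$ for each $x\in E$. □

The next lemma will prevent symmetrization from producing the zero operator.

**Lemma 2.7.** *Let $A:E\to E$ be nonconstant and $\alpha$-inverse strongly accretive, and let $\rho>0$. There are $\delta,R>0$ such that*

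$$\langle\hat A(c+h)-Ac,\mathfrak Jh\rangle\ge\delta$$

*whenever $c\in E$, $\|c\|\le\rho$, $h\in E^\perp$ and $\|h\|\ge R$.*

*Proof.* Choose $a_1,a_2\in E$ with $\|Aa_1-Aa_2\|=2\beta>0$. Put $L=\rho+\max_i\|a_i\|$ and $\delta=\alpha\beta^2/16$, and define $R$ by $L^{p-1}R^{2-p}=\alpha\beta/4$.

Given $c$ and $h$, choose $a\in\{a_1,a_2\}$ so that $v=Aa-Ac$ has norm at least $\beta$. Write $u=a-c$, $w=\hat A(c+h)-Ac$ and $d=\|w-v\|$. Suppose that $\langle w,\mathfrak Jh\rangle<\delta$. Then (1.3) gives $\|w\|\le\beta/4$, so $d\ge3\beta/4$. Since $h$ is disjoint from $u$ and $v$, (2.1) yields

$$\alpha d^2\|h\|^{p-2}\le\langle w-v,\mathfrak J_ph-\mathfrak J_pu\rangle\le\delta\|h\|^{p-2}+dL^{p-1}.$$

Thus $d^2\le\beta^2/16+d\beta/4\le d^2/9+d^2/3$, which is impossible. □

## 3. Main results

We begin with the rigidity theorem.

**Theorem 3.1.** *Let $E$ be an infinite-dimensional $L_p(\mu)$ with $6\le p<\infty$, and let $A:E\to E$ be nonconstant and $\alpha$-inverse strongly accretive. Then $A$ is uniformly accretive on bounded sets. If $p>6$, then for each $\rho>0$ there is $c_\rho>0$ such that*

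$$\langle Ax-Ay,\mathfrak J(x-y)\rangle\ge c_\rho\|x-y\|^\gamma\quad\text{for }\|x\|,\|y\|\le\rho,\qquad \gamma=2+\frac{2(p-1)}{(p-2)\theta-1}. \tag{3.1}$$

*Proof.* Fix $0<\ell\le\rho$ and put $\varepsilon=\omega_A(\rho,\ell)$. Take $\delta,R$ from Lemma 2.7; they do not depend on $\ell$.

*Step 1. Symmetrization.* Let $X=\mathbb Ru\oplus_pL_p$, where $\|u\|=1$. For $\varepsilon'\ge0$, let $\mathcal K_{\varepsilon'}$ be the set of $\alpha$-inverse strongly accretive maps $G:X\to X$ such that

$$\begin{gathered}G0=0,\qquad2\ell\langle G(\ell u)-G(-\ell u),\mathfrak Ju\rangle\le\varepsilon',\\ \langle Gh,\mathfrak Jh\rangle\ge\delta\quad\text{for all } h\in L_p \text{ with } \|h\|=R.\end{gathered}$$

Give it the topology of pointwise weak convergence. The defining conditions are closed, because the norm is weakly lower semicontinuous. Since also $\|G\xi\|\le\|\xi\|/\alpha$, the set $\mathcal K_{\varepsilon'}$ is compact.

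If $\varepsilon'>\varepsilon$, there are $x,y$ of norm at most $\rho$ with $\|x-y\|\ge2\ell$ and $\langle Ax-Ay,\mathfrak J(x-y)\rangle\le\varepsilon'$. Identify $u$ with $(x-y)/\|x-y\|$, and $L_p$ with its copy in $E^\perp$. This embeds $X$ isometrically in $\hat E$. Using Lemma 2.3, define $G$ by (2.2) with $c=(x+y)/2$. The function $s\mapsto\langle A(c+su),\mathfrak Ju\rangle$ is nondecreasing. Together with Lemma 2.7, this shows that $G\in\mathcal K_{\varepsilon'}$. By compactness, $\mathcal K_\varepsilon=\bigcap_{\varepsilon'>\varepsilon}\mathcal K_{\varepsilon'}$ is nonempty.

Extend each surjective linear isometry $g$ of $L_p$ to $X$ by $gu=u$. The isometry group acts on $\mathcal K_\varepsilon$ by $G\mapsto gGg^{-1}$, and

$$\langle gGg^{-1}\xi,\mathfrak J\eta\rangle=\langle G(g^{-1}\xi),\mathfrak J(g^{-1}\eta)\rangle.$$

The maps $G$ have a common Lipschitz constant, and $\mathfrak J:X\to X^*$ is norm continuous and onto. Hence the action is jointly continuous. By Lemma 2.4, some $G\in\mathcal K_\varepsilon$ commutes with every $g$.

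For $s\in\mathbb R$ and $t\ge0$, the vector $G(su+t\mathbf 1)$ is fixed by all translations modulo 1, so its $L_p$ component is a constant function. If $h\in L_p$ is a unit vector with $h\ne0$ a.e., the surjective isometry

$$(gf)(r)=h(r)f\Big(\int_0^r|h|^p\Big)$$

sends $\mathbf 1$ to $h$. Such vectors are dense in the unit sphere. Consequently there are Lipschitz functions $P,Q$ on $\mathbb R\times[0,\infty)$ with

$$G(su+th)=P(s,t)u+Q(s,t)h\quad\text{for all unit vectors }h\in L_p. \tag{3.2}$$

By (3.2) and the definition of $\mathcal K_\varepsilon$,

$$Q(s,0)=0,\qquad Q(0,R)\ge\delta/R,\qquad2\ell\big(P(\ell,0)-P(-\ell,0)\big)\le\varepsilon. \tag{3.3}$$

*Step 2. A differential inequality.* Let $h,\eta$ be the extremal unit vectors of Lemma 2.5. Put $a=\langle\eta,\mathfrak J_ph\rangle$, $b=\langle h,\mathfrak J_p\eta\rangle$ and $c_0=\operatorname{dist}(\eta,\mathbb Rh)$. Then $ab=-\theta$ and $c_0>0$.

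By Rademacher's theorem, $P$ and $Q$ are differentiable at almost every $(s,t)$ with $t>0$. At such a point, (3.2) shows that the derivative of $G$ at $su+th$ in the direction $\xi=\sigma u+\eta$ is

$$D=(P_s\sigma+P_ta)u+\Big(Q_s\sigma+\Big(Q_t-\frac Qt\Big)a\Big)h+\frac Qt\,\eta.$$

Therefore

$$\langle D,\mathfrak J_p\xi\rangle=P_s|\sigma|^p+P_ta|\sigma|^{p-2}\sigma+Q_sb\sigma+(1+\theta)\frac Qt-\theta Q_t.$$

By (2.1), this is at least $\alpha\|D\|^2\|\xi\|^{p-2}\ge\alpha c_0^2(Q/t)^2|\sigma|^{p-2}$. Put

$$m=1/\theta,\qquad W(s,t)=t^{-1-m}Q(s,t).$$

Averaging the inequalities for $\sigma$ and $-\sigma$ removes the two odd terms. Thus, for almost every $(s,t)$ and every $\sigma\ge0$,

$$\alpha c_0^2\,t^{2m}W^2\sigma^{p-2}\le P_s\sigma^p-\theta t^{1+m}W_t. \tag{3.4}$$

Taking $\sigma=0$ gives $W_t\le0$ a.e. Since $W$ is locally Lipschitz for $t>0$, the function $W(s,\cdot)$ is nonincreasing for every $s$.

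*Step 3. The case $p>6$.* Here $m<p-2$ by Lemma 2.5. From (3.3) and the monotonicity of $W$,

$$Q(0,t)\ge c_1t^{1+m}\quad(0<t\le R),\qquad c_1=\delta R^{-2-m}.$$

Apply (2.1) for $G$ to the pairs $(th,\ell u)$ and $(th,-\ell u)$, and add. With (3.3), this gives

$$2\alpha Q(0,t)^2\ell^{p-2}\le2Q(0,t)t^{p-1}+\frac\varepsilon2\ell^{p-2}. \tag{3.5}$$

Put $c_2=\min\{\alpha c_1/2,\ R^{p-2-m}\rho^{2-p}\}$, and define $t$ by $t^{p-2-m}=c_2\ell^{p-2}$. Then $t\le R$ and

$$t^{p-1}\ell^{2-p}=c_2t^{1+m}\le\frac\alpha2Q(0,t).$$

Hence (3.5) yields $\varepsilon\ge2\alpha Q(0,t)^2\ge2\alpha c_1^2t^{2+2m}$. Since $(2+2m)(p-2)/(p-2-m)=\gamma$, the last expression is $\ell^\gamma$ times a positive constant independent of $\ell$. This proves (3.1).

*Step 4. The case $p=6$.* Now $\theta=1/4$ and $m=4$. Suppose that $\varepsilon=0$. Since $P(\cdot,0)$ is nondecreasing and $P(0,0)=0$, (3.3) gives $G(\pm\ell u)=0$.

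Let $|s|\le\ell/2$ and $t>0$. Apply (2.1) to $su+th$ and $\ell u$ if $P(s,t)\ge0$, and to $su+th$ and $-\ell u$ otherwise. In either case,

$$(\ell/2)^5|P|+\alpha(\ell/2)^4Q^2\le Qt^5.$$

So there is a constant $C$ such that

$$0\le W(s,t)\le C,\qquad|P(s,t)|\le Ct^{10}\qquad(|s|\le\ell/2,\ t>0). \tag{3.6}$$

For $\lambda>0$, take $\sigma=\lambda/t$ in (3.4) and divide by $t^5$:

$$\alpha c_0^2\lambda^4\frac{W^2}t\le\lambda^6\frac{P_s}{t^{11}}-\frac14W_t.$$

The number $c_3=\int_{-\ell/2}^{\ell/2}W(s,R)^2\,ds$ is positive, by continuity and (3.3). Integrate the last inequality over $[-\ell/2,\ell/2]\times[t_0,R]$, where $0<t_0<R$. By (3.6) and the monotonicity of $W$,

$$\big(\alpha c_0^2c_3\lambda^4-2C\lambda^6\big)\log\frac R{t_0}\le\frac{C\ell}4.$$

The first factor is positive for small $\lambda$. Letting $t_0\to0$ gives a contradiction. Hence $\varepsilon>0$. □

Strong convergence follows, under restrictions weaker than (1.4).

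**Theorem 3.2.** *Let $E$ be an infinite-dimensional $L_p(\mu)$ with $6\le p<\infty$. Let $A:E\to E$ be nonconstant and $\alpha$-inverse strongly accretive, and let $B$ be m-accretive with $(A+B)^{-1}(0)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.2), where*

1. $0\le\alpha_n<1$ *and* $0<r_n\le2\alpha/(p-1)$;
2. $\sum_n\kappa_n=\infty$, *with* $\kappa_n=(1-\alpha_n)r_n\big(2-(p-1)r_n/\alpha\big)$;
3. $\sum_n\|e_n\|<\infty$.

*Then $A+B$ has exactly one zero $z$, and $x_n\to z$ in norm. If $p>6$ and $e_n\equiv0$, then*

$$\|x_n-z\|=O\Big((\kappa_0+\dots+\kappa_{n-1})^{-\frac{(p-2)\theta-1}{2(p-1)}}\Big).$$

*Proof.* If $z,z'$ are zeros, the accretivity of $B$ gives $\langle Az-Az',\mathfrak J(z-z')\rangle\le0$. So $z=z'$ by Theorem 3.1.

Put $d_n=\|x_n-z\|$ and $\Delta_n=\langle Ax_n-Az,\mathfrak J(x_n-z)\rangle$. Lemma 2.1 and (1.3) give

$$\|(I-r_nA)x_n-(I-r_nA)z\|^2\le d_n^2-r_n\big(2-(p-1)r_n/\alpha\big)\Delta_n.$$

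Let $y_n$ be the right-hand side of (1.2) with $e_n$ omitted. Since $J_{r_n}$ is nonexpansive and $z=J_{r_n}(z-r_nAz)$, the convexity of $\|\cdot\|^2$ yields

$$\|y_n-z\|^2\le d_n^2-\kappa_n\Delta_n,\qquad d_{n+1}\le\|y_n-z\|+\|e_n\|. \tag{3.7}$$

In particular $d_{n+1}\le d_n+\|e_n\|$, so $\{d_n\}$ converges. It follows that $d_{n+1}^2\le d_n^2-\kappa_n\Delta_n+C\|e_n\|$ for some $C$, whence

$$\sum_{n=0}^\infty\kappa_n\Delta_n<\infty. \tag{3.8}$$

By (2), $\liminf\Delta_n=0$. Theorem 3.1 then gives $\liminf d_n=0$, so $d_n\to0$.

Now let $p>6$ and $e_n\equiv0$. We may assume that all $d_n$ are positive. By (3.1) and (3.7), $d_{n+1}^2\le d_n^2-c\kappa_nd_n^\gamma$ for some $c>0$. The convexity of $s\mapsto s^{1-\gamma/2}$ gives

$$d_{n+1}^{2-\gamma}\ge d_n^{2-\gamma}+c(\gamma/2-1)\kappa_n.$$

Summation proves the rate. □

The next two theorems show that 6 cannot be lowered.

**Theorem 3.3.** *Let $2<p<6$, and let $w\in E$ be a nonnegative unit vector. There is an inverse strongly accretive operator $A:E\to E$ whose zero set is $K=\{x\in E:|x|\le w\}$. In particular, $A$ is neither constant nor injective.*

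*Proof.* By Lemma 2.5, $b=1-(p-2)\theta$ is positive. Young's inequality provides $C>0$ such that

$$(2p-2)\tau^{p-1}\nu\le\tfrac12\tau^p+C\nu^p,\quad\forall\tau,\nu\ge0.$$

Put $\varepsilon=b/(C+2)$. Define

$$Sx=(-w)\vee(x\wedge w),\qquad Nx=x-Sx,\qquad\tau(x)=\min\{\|Nx\|,1\},$$

$$Ax=\tau(x)^{p-2}Nx+\varepsilon\,\tau(x)^{2p-2}Sx.$$

Since $Nx$ and $Sx$ never have opposite signs, $A^{-1}(0)=K$. The maps $S$, $N$ and $y\mapsto\min\{\|y\|,1\}^{p-2}y$ are Lipschitz, and $\|Sx\|\le1$. Hence $A$ is Lipschitz.

Fix a line $x_\lambda=y+\lambda\eta$ with $\|\eta\|=1$. Each point of the measure space lies in at most two of the sets $\{|x_\lambda|=w,\ \eta\ne0\}$, so these sets are null for almost every $\lambda$. For such $\lambda$, dominated convergence shows that $Nx_\lambda$ has the norm derivative $\eta_1=\eta1_{\{|x_\lambda|>w\}}$. The Lipschitz function $\tau=\tau(x_\lambda)$ is also differentiable almost everywhere.

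Fix $\lambda$ at which both properties hold. Write $\nu=\|\eta_1\|$, and let $A'$ denote the derivative of $Ax_\lambda$. We claim that

$$\langle A',\mathfrak J\eta\rangle\ge\alpha\|A'\|^2,\qquad\alpha=\frac{\varepsilon}{18p^2}. \tag{3.9}$$

If $\tau=0$, then $\|Ax_{\lambda+s}\|=O(|s|^{p-1})$ as $s\to0$, so $A'=0$. Otherwise put $h=Nx_\lambda/\|Nx_\lambda\|$. Either $\tau<1$ and $\tau'=\langle\eta_1,\mathfrak J_ph\rangle$, or $\tau=1$ and $\tau'=0$. In both cases $|\tau'|\le\nu$ and

$$\tau^{2-p}A'=\eta_1+(p-2)\tau'h+\varepsilon\tau^p(\eta-\eta_1)+\varepsilon(2p-2)\tau^{p-1}\tau'Sx_\lambda. \tag{3.10}$$

Since $\eta=\eta_1$ on the support of $h$, Lemma 2.5 gives $\tau'\langle h,\mathfrak J_p\eta\rangle\ge-\theta\nu^p$. Therefore

$$\begin{aligned}\tau^{2-p}\langle A',\mathfrak J\eta\rangle&\ge b\nu^p+\varepsilon\tau^p(1-\nu^p)-\varepsilon(2p-2)\tau^{p-1}\nu\\&\ge(b-\varepsilon-\varepsilon C)\nu^p+\frac\varepsilon2\tau^p\ \ge\ \frac\varepsilon2\max\{\nu,\tau\}^p.\end{aligned}$$

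On the other hand, (3.10) gives $\|A'\|\le3p\,\tau^{p-2}\max\{\nu,\tau\}$, and so

$$\|A'\|^2\le9p^2\tau^{p-2}\max\{\nu,\tau\}^p.$$

This proves (3.9). For $x=y+L\eta$ with $L>0$, integration and the Cauchy–Schwarz inequality now give

$$\langle Ax-Ay,\mathfrak J(x-y)\rangle\ge\alpha L\int_0^L\|A'\|^2\,d\lambda\ge\alpha\|Ax-Ay\|^2.\qquad\square$$

The following construction uses the slow turning through successive coordinate planes that underlies the Hilbert space examples in [6, 10]. Gaussian measure lets us carry it out inside an order interval of $L_p$.

**Theorem 3.4.** *Let $E=L_p[0,1]$ with $2<p<6$, and let $A$ be the operator of Theorem 3.3 with $w=\mathbf 1$. For any parameters satisfying (1.4) with $e_n\equiv0$, there are a Lipschitz m-accretive operator $B:E\to E$ with $(A+B)0=0$ and a point $x_0$ such that (1.2) converges weakly but not in norm.*

*Proof.* By a measure space isomorphism, we may replace $[0,1]$ by $\mathbb R^{\mathbb N}$ with the product of standard Gaussian measures. All vectors $u,v\in\ell_2$ below are finitely supported, and $|u|$ is the Euclidean norm.

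*Step 1. Nonexpansive projections.* For a unit vector $v$, put

$$f^v(\omega,s)=f\big(\omega+(s-v\cdot\omega)v\big).$$

If $s$ is an independent standard Gaussian variable, the argument on the right has the same law as $\omega$. Let $\Gamma_v$ consist of those $f\in L_2$ for which

$$\big(f^v(\omega,s)-f^v(\omega,s')\big)(s-s')\ge0\quad\text{for a.e. }(\omega,s,s').$$

This is a closed convex cone. Let $\Pi_v$ be the metric projection of $L_2$ onto it. We show, by a truncation argument familiar from completely accretive operators [2], that

$$\|\Pi_vf-\Pi_vg\|_q\le\|f-g\|_q,\qquad2\le q\le\infty. \tag{3.11}$$

Write $a=\Pi_vf$ and $b=\Pi_vg$, and let $\psi:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz. Both $a-\psi(a-b)$ and $b+\psi(a-b)$ are nondecreasing functions of each of $a$ and $b$, so they lie in $\Gamma_v$. The variational inequalities for the two projections give

$$\int(a-b)\psi(a-b)\le\int(f-g)\psi(a-b).$$

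By scaling, this holds for $\psi(t)=\operatorname{sgn}(t)\min\{|t|,n\}^{q-1}$ with $2\le q<\infty$. Apply Hölder's inequality and let $n\to\infty$ to obtain (3.11). The case $q=\infty$ follows by passing to the limit. Thus $\Pi_v$ is nonexpansive on $E$, fixes $0$, and maps $K$ into $K$.

For $|u|<1$, define $F_u\in K$ by

$$F_u(\omega)=\operatorname{Prob}\big(u\cdot\omega+\sqrt{1-|u|^2}\,Z>0\big),$$

where $Z$ is a standard Gaussian variable. Clearly $F_u\in\Gamma_v$ if $u\cdot v\ge0$. Moreover,

$$\Pi_vF_{u-dv}=F_u\qquad\text{if }u\cdot v=0,\ d>0,\ |u|^2+d^2<1. \tag{3.12}$$

Indeed, $F_{u-dv}^v(\omega,s)$ decreases in $s$, and its Gaussian mean in $s$ is $F_u(\omega)=F_u^v(\omega,s)$. Chebyshev's inequality for oppositely monotone functions of $s$ therefore gives $\int(F_{u-dv}-F_u)(\zeta-F_u)\le0$ for every $\zeta\in\Gamma_v$. This is (3.12).

*Step 2. A noncompact chain.* Let $\{b_i\}$ be the unit vector basis of $\ell_2$, and put $u_0=b_1/2$. For $i=1,2,\dots$, divide the quadrant from $b_i$ to $b_{i+1}$ into $2^i$ equal angles. Project orthogonally onto the resulting rays in succession to obtain $u_1,u_2,\dots$. Their lengths decrease to

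$$\frac12\prod_{i\ge1}\big(\cos(\pi/2^{i+1})\big)^{2^i}>0.$$

If $u_k$ has direction $\cos\phi\,b_i+\sin\phi\,b_{i+1}$ with $0<\phi\le\pi/2$, set $v_k=-\sin\phi\,b_i+\cos\phi\,b_{i+1}$. Then $u_k\cdot v_k=0$, the vector $u_k-u_{k-1}$ is a positive multiple of $v_k$, and $u_l\cdot v_k\ge0$ for $l\ge k$. With $f_k=F_{u_k}$ and $\Pi_k=\Pi_{v_k}$, we obtain

$$\Pi_kf_{k-1}=f_k,\qquad f_l\in\Gamma_{v_k}\quad(l\ge k). \tag{3.13}$$

Those $f_k$ for which $u_k$ lies on a coordinate axis are independent, and their variances are bounded away from zero. So there is $\varepsilon>0$ such that their mutual distances in $L_2$, and hence in $E$, are at least $5\varepsilon$.

*Step 3. The operator $B$.* For summable positive numbers $\lambda_i$, to be chosen below, put

$$B=\sum_{i\ge1}\lambda_i(I-\Pi_i),\qquad B_k=\sum_{i\le k}\lambda_i(I-\Pi_i).$$

Each of these operators has the form $\Lambda(I-T)$, where $\Lambda>0$, $T$ is nonexpansive, $T0=0$ and $T(K)\subset K$. It is therefore Lipschitz and m-accretive. Its resolvent at $x$ is the fixed point of $y\mapsto(x+r\Lambda Ty)/(1+r\Lambda)$, so the resolvent preserves $K$.

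Take $x_0=f_0$. Since $A$ vanishes on $K$, (1.2) becomes $x_{n+1}=U_nx_n$, where

$$U_n=\alpha_nI+(1-\alpha_n)(I+r_nB)^{-1}.$$

Define $U_{n,k}$ in the same way from $B_k$. All these maps are nonexpansive. If $y=(I+rB)^{-1}x$, then $y=(I+rB_k)^{-1}(x-r(B-B_k)y)$. Hence

$$\|U_nx-U_{n,k}x\|\le2r_n\sum_{i>k}\lambda_i,\quad\forall x\in K. \tag{3.14}$$

By (3.13), on the segment $[f_{k-1},f_k]$ we have $\Pi_kx=f_k$ and $\Pi_ix=x$ for $i<k$. So $B_kx=\lambda_k(x-f_k)$ there. Consequently $U_{n,k}$ preserves this segment and multiplies $x-f_k$ by

$$1-\frac{(1-\alpha_n)r_n\lambda_k}{1+r_n\lambda_k}.$$

For fixed $\lambda_k$, these factors are bounded away from 1, by (1.4).

Put $N_0=0$ and $\lambda_1=1$. Given $N_{k-1}$ and $\lambda_1,\dots,\lambda_k$, choose $N_k>N_{k-1}$ with

$$\|U_{N_k-1,k}\cdots U_{N_{k-1},k}f_{k-1}-f_k\|\le2^{-k}\varepsilon.$$

Then choose $0<\lambda_{k+1}\le\lambda_k/2$ with $4\lambda_{k+1}\sum_{n<N_k}r_n\le2^{-k}\varepsilon$. From (3.14) and nonexpansiveness,

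$$\|x_{N_k}-f_k\|\le\|x_{N_{k-1}}-f_{k-1}\|+2^{1-k}\varepsilon.$$

Thus $\|x_{N_k}-f_k\|\le2\varepsilon$ for all $k$. By Step 2, $\{x_n\}$ has an $\varepsilon$-separated subsequence. It converges weakly by Lemma 2.2. □

In $\ell_p$, Theorem 3.3 still rules out uniqueness for $p<6$, but norm convergence survives. The two-coordinate structure in the following proof is the one known for nonexpansive retracts of $\ell_p$ [5].

**Theorem 3.5.** *Let $E=\ell_p$ with $2<p<\infty$, and let $A:E\to E$ be nonconstant and $\alpha$-inverse strongly accretive. If $x_n\rightharpoonup z$ and $Ax_n\to Az$, then $x_n\to z$. Consequently, if $B$ is m-accretive and (1.1) is solvable, every sequence satisfying (1.2) and (1.4) converges in norm to a solution.*

*Proof.* Suppose that the first assertion fails. After passing to a subsequence, $y_n=x_n-z$ satisfies $\|y_n\|\to d>0$. Since $y_n\to0$ coordinatewise, $\||y_n|\wedge|x|\|\to0$ for every $x\in E$. Passing to a further subsequence, we may assume that $\||y_n|\wedge|y_j|\|\le1/n$ for $j<n$. The vectors $\xi_i=[(y_{n+i})_n]$, $i\ge1$, are then pairwise disjoint elements of $E^\perp$ of norm $d$, and $\hat A(z+\xi_i)=Az$.

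Fix $k\ge3$. Let $X$ be the span of $\xi_1,\dots,\xi_k$, and define $G$ by (2.2) with $c=z$. For small $r>0$, the map $I-rG$ is nonexpansive by Lemma 2.1. As $X$ is strictly convex, $Z=G^{-1}(0)$ is closed and convex. It contains $0,\xi_1,\dots,\xi_k$, so it has interior points in $X$. We claim that

$$h=\tfrac12(\xi_1+\dots+\xi_k)\in Z.$$

We may assume $Z\neq X$. A finite-dimensional closed convex set with interior points is the intersection of its tangent half-spaces, that is, of those that are the unique supporting half-space at some boundary point [20, Theorem 18.8]. Let $\{f\le f(\zeta)\}$ be tangent to $Z$ at $\zeta$. The closed cone generated by $\zeta-Z$ is then $\{f\ge0\}$.

Choose $\zeta_n\in X\setminus Z$ such that $\zeta_n\to\zeta$ and $G\zeta_n/\|G\zeta_n\|$ converges to a unit vector $v$. Accretivity gives $\langle v,\mathfrak J_p(\zeta-\xi)\rangle\ge0$ for all $\xi\in Z$. Since $\mathfrak J_p$ is continuous, homogeneous and odd,

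$$\langle v,\mathfrak J_p\eta\rangle=0,\quad\forall\eta\in\ker f. \tag{3.15}$$

Suppose that $f(\xi_i)\ne0$ for at least three indices. For these indices put $\eta_i=\xi_i/f(\xi_i)$. Taking $\eta=\eta_i-\eta_j$ in (3.15) shows that the numbers $\langle v,\mathfrak J_p\eta_i\rangle$ have a common value $a$. Taking $\eta=\eta_i+\eta_j-2\eta_l$ with distinct $i,j,l$ gives $(2-2^{p-1})a=0$, so $a=0$. For the remaining indices, (3.15) applies to $\xi_i$ itself. Hence every coordinate of $v$ vanishes, which is impossible.

Thus $f$ vanishes on all but at most two of the $\xi_i$. For suitable $i\neq j$ we get $f(h)=f\big((\xi_i+\xi_j)/2\big)\le f(\zeta)$. This proves the claim.

It follows that $\langle\hat A(z+h)-Az,\mathfrak Jh\rangle=0$, while $h\in E^\perp$ and $\|h\|=dk^{1/p}/2$. For large $k$, this contradicts Lemma 2.7.

For the last assertion, let $z$ be the weak limit given by Lemma 2.2. The derivation of (3.8) is valid for all $p>2$ and any zero $z$, and $\inf\kappa_n>0$ under (1.4). Hence $Ax_n\to Az$ by (1.3), and the first assertion applies. □

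**Remark 3.6.** (a) Nonconstancy is needed in Theorem 3.2: with $A=0$, the proof of Theorem 3.4 works for every $p>2$.

(b) Some assumption on the domain is needed in Theorem 3.1. The space $L_p$ contains an isometric copy of $\ell_2$, and orthogonal projections of that copy satisfy (1.3) on it.

(c) The conclusion of Theorem 3.1 cannot be improved to strong accretivity. Consider $Ax=\tau x$ with $\tau=\min\{\|x\|,1\}$. Along a line with unit direction $\eta$, we have $\|A'\|\le2\tau$ and, by Lemma 2.5, $\langle A',\mathfrak J\eta\rangle\ge(1-\theta)\tau$ almost everywhere. So (1.3) holds with $\alpha=(1-\theta)/4$, although $\|Ax\|=\|x\|^2$ near $0$.

## 4. Applications

A mapping $T:E\to E$ is *$\alpha$-strictly pseudocontractive* if $I-T$ satisfies (1.3). We write $F(T)$ for its fixed point set and consider the Mann iteration

$$x_{n+1}=(1-r_n)x_n+r_nTx_n. \tag{4.1}$$

For maps of the whole space, the next two results strengthen the weak convergence in [3, Theorem 4.1] to norm convergence.

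**Theorem 4.1.** *Let $E$ be an infinite-dimensional $L_p(\mu)$ with $6\le p<\infty$. Let $T:E\to E$ be $\alpha$-strictly pseudocontractive, with $T\ne I$ and $F(T)\ne\emptyset$. Then $T$ has exactly one fixed point. The sequence (4.1) converges to it in norm provided that*

1. $0<r_n\le2\alpha/(p-1)$;
2. $\sum_nr_n\big(2\alpha-(p-1)r_n\big)=\infty$.

*Proof.* The operator $A=I-T$ has a zero and does not vanish identically, so it is nonconstant. Apply Theorem 3.2 with $B=0$, $\alpha_n=0$ and $e_n=0$. □

In particular, for $p\ge6$ a retraction of $E$ onto a proper subset with more than one point is never strictly pseudocontractive. In Hilbert space, every metric projection onto a closed convex set is.

**Theorem 4.2.** *Let $E$ be an infinite-dimensional $L_p(\mu)$ with $2<p<6$. There is a strictly pseudocontractive mapping $T:E\to E$, different from $I$, with infinitely many fixed points. If $E=\ell_p$, then (4.1) nevertheless converges in norm to a fixed point for every $\alpha$-strictly pseudocontractive $T:E\to E$ with $F(T)\neq\emptyset$, provided that $0<\inf r_n\le\sup r_n<2\alpha/(p-1)$.*

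*Proof.* For the first assertion, take $T=I-A$ with $A$ from Theorem 3.3. The second is trivial if $T=I$. Otherwise it follows from Theorem 3.5 with $A=I-T$ and $B=0$. □

**Remark 4.3.** The example in Theorem 3.4 uses a nonzero operator $B$. We have not decided whether (4.1), with the steps of Theorem 4.2, can fail to converge in norm for a strict pseudocontraction of $L_p[0,1]$ that has a fixed point, when $2<p<6$. We also make no claim that the rate in Theorem 3.2 is optimal.
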